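# The limits of two-stage differences in differences with unit trends

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage differences in differences fits a model to untreated observations and averages the treated residuals. I determine how far this procedure can be improved when the model contains unit-specific polynomial trends. The setting is a balanced staggered panel with a non-negligible never-treated group, unrestricted trend coefficients, and Gaussian errors with a well-conditioned covariance matrix. Treatment effects lie in a band that is at least one parametric standard error wide. For each such design, I find the minimax mean squared error, up to constant factors, of unbiased estimators, of estimators that are monotone in treated outcomes, and of all estimators. The monotone class contains every first stage, linear or not, that uses only untreated observations, followed by a nonnegatively weighted average.

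The three risks can differ by powers of the sample size. Consider linear trends, a fixed band, and an even rollout with one unit per cohort in a panel of length $T$. The three classes can estimate the average effect over the first $P$ periods of treatment at the parametric rate exactly when $P$ is $O(T^{1/3})$, $O(T^{1/2})$ and $O(T^{2/3})$, respectively. A third stage, which re-estimates the trends of early adopters from their treated outcomes, attains the unrestricted bound.

## 1 Introduction

Much of the recent work on staggered adoption recommends that counterfactuals be estimated from untreated observations, and that treatment effects never receive negative weight. The two-stage estimator of Gardner (2022) follows both recommendations, thereby avoiding the problems with fixed-effects regression documented by de Chaisemartin and D'Haultfœuille (2020) and Goodman-Bacon (2021). The recommendations seem most compelling when units have their own trends, since trends fitted to the whole sample absorb dynamic treatment effects (Wolfers, 2006).

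Gardner's application, taken from Autor (2003), suggests that this is also where they may be most costly. Autor's preferred specifications contain state-specific linear trends, which Gardner sets aside. New groups of states adopt the treatment in each of the first years of that sample. Restoring the trends would therefore mean extrapolating some of them for more than a decade from two or three observations.

In this paper, I ask what any estimator can achieve in such a design. I assume a balanced panel, a never-treated share bounded away from zero, unrestricted polynomial trends, and Gaussian errors whose covariance matrix has a bounded condition number. Treatment effects may vary arbitrarily within a band of width $B$, which is at least the parametric standard error. Under these conditions, I derive finite-sample formulas, accurate up to constant factors, for three minimax risks. The first is that of unbiased estimators, which the two-stage estimator attains. The second is that of estimators that never decrease when a treated outcome increases. It bounds what can be gained by any redesign of a first stage confined to untreated observations, as long as the second stage is an average. The third is that of all estimators.

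Without trends, the three risks have the same order whenever $B$ is at least the error standard deviation. Gardner's original estimator can then be improved by no more than a constant factor. With trends, each risk can be polynomially larger than the next. There are even designs in which no monotone estimator is uniformly consistent, while a simple estimator with negative weights converges at the root-$N$ rate.

The closest earlier results are of two kinds. Borusyak, Jaravel and Spiess (2024) prove that imputation, with or without unit trends, is the best linear unbiased estimator under spherical errors (see also Wooldridge, 2025). Chen, Sant'Anna and Xie (2025) obtain efficiency bounds under parallel trends with a fixed number of periods. Neither analysis measures what unbiasedness costs in a long panel. The meta-analysis of Hull (2026) finds that imputation raises standard errors by only 9% on average, but it excludes specifications with unit trends.

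The second group of papers trades bias against variance by bounding either treatment effects (de Chaisemartin, 2021) or their variance (Kwon and Sun, 2026). The general theory of Donoho (1994) and Armstrong and Kolesár (2018) reduces such problems to convex programs. To my knowledge, the explicit risks under unit trends, the lower bound for nonlinear monotone estimators, and the resulting separations are new.

Several of my tools are borrowed. A short pre-treatment history acts like limited overlap, for which trimming and slow rates are familiar (Crump et al., 2009; Khan and Tamer, 2010). The lower bounds use Le Cam's two-point method, and their extension to confidence intervals follows Low (1997). The usefulness of negative weights has a classical analog in higher-order kernels.

Section 2 sets out the model and the intuition. Section 3 gives the estimators and the main theorem, and Section 4 evaluates it in two designs. Section 5 concludes. All proofs are in Appendix A.

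## 2 Motivation

### 2.1 The problem with extrapolated trends

A balanced panel follows $N$ eventually treated units and $N_0$ never-treated units over times $t=1,\dots,T$, where $N_0/(N+N_0)\ge a>0$. Treated unit $i$ is untreated for its first $m_i$ times and treated for the remaining $T_i=T-m_i\ge1$. Its treatment duration at time $t$ is $r=t-m_i$. With $D_{it}$ denoting treatment status, outcomes satisfy

$$
Y_{it}=\lambda_i(t)+\gamma_t+\beta_{i,t-m_i}D_{it}+\varepsilon_{it}. \tag{1}
$$

Each $\lambda_i$ is an arbitrary polynomial of degree at most $k$, and the time effects $\gamma_t$ are arbitrary. Ordinary parallel trends is the case $k=0$. Adoption dates are nonrandom, and $m_i\ge k+1$, so that every $\beta_{ir}$ is identified.

The stacked errors satisfy

$$
\varepsilon\sim \mathcal N(0,\Omega),\qquad \sigma^2I\preceq\Omega\preceq\kappa\sigma^2I. \tag{2}
$$

This permits bounded heteroskedasticity and stable first-order autoregressive errors. The only restriction on treatment effects is that, over all treated units and all observed durations,

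$$
\max_{i,r}\beta_{ir}-\min_{i,r}\beta_{ir}\le B. \tag{3}
$$

The first stage of the two-stage procedure fits $\lambda_i(t)+\gamma_t$ to the untreated observations by least squares. Let $\tilde Y_{ir}$ be unit $i$'s outcome at duration $r$ less its fitted value. This adjusted outcome is unbiased for $\beta_{ir}$.

To see the difficulty, suppose that trends are linear, the errors are spherical, and the time effects are known. The average of the first $P$ adjusted outcomes of a unit with $m$ untreated observations has variance

$$
\sigma^2\left[\frac1P+\frac1m+\frac{3(m+P)^2}{m(m^2-1)}\right].
$$

For $m<P$, the last term has order $P^2/m^3$. A few early adopters can therefore account for most of the variance of an average over many units.

One remedy is to drop such a unit and substitute an effect estimated from other units. This biases its contribution by at most $B$. Another is to estimate its slope from its own treated outcomes. The treatment contaminates that slope, but an effect that stays in a band of width $B$ can tilt a line fitted to roughly $T$ observations by only $O(B/T)$. Over $P$ periods the bias is $O(BP/T)$, which is much smaller than $B$ when $P\ll T$.

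### 2.2 Monotone estimators

The second remedy is unavailable to a first stage that never sees treated outcomes. To make this precise, call an estimator *monotone* if it is a nondecreasing function of each treated outcome, holding all other outcomes fixed. A linear estimator is monotone exactly when it puts nonnegative weight on every treatment effect.

The class also contains every procedure that predicts counterfactuals from untreated outcomes and then averages the adjusted outcomes with nonnegative weights. The predictions can come from shrinkage, synthetic controls, matrix completion or any other method. The weights can depend on the untreated data as well.

Suppose that an early adopter's treatment effect rises linearly for $P$ periods and then levels off, while its untreated outcome trends downward at the same slope. With a short pre-treatment history, this is hard to distinguish from no effect and no trend until duration $P$. Afterward, the outcome falls steadily. Low outcomes at long durations are thus the evidence for a positive effect at short durations. A monotone estimator cannot respond to them by increasing.

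## 3 A three-stage approach

### 3.1 Estimands

Fix a window of durations $\{L,\dots,P\}$, where $1\le L\le P\le T$ and either $L=1$ or $P\le T/2$. Let $\ell=P-L+1$ be its length, and let $W_i$ be the set of durations in the window that are observed for unit $i$. The estimand is

$$
\theta=\frac1n\sum_{i=1}^N\sum_{r\in W_i}\beta_{ir},\qquad n=\sum_{i=1}^N|W_i|\ge1 .
$$

This covers the overall average effect on the treated ($L=1$, $P=T$), Gardner's $P$-period average ($L=1$), and event-study coefficients at durations up to $T/2$ ($L=P$). If the trends and time effects were known, the natural estimator would have variance of order $\sigma^2/n$. I call this the parametric rate.

### 3.2 Estimators

The two-stage estimator $\hat\theta^{2S}$ replaces each $\beta_{ir}$ in $\theta$ with $\tilde Y_{ir}$. I modify it only for *early adopters*, the units in

$$
E=\{i: m_i<\min(P,T/2)\}.
$$

For a cutoff $M$, let $A(M)=\{i\in E:m_i<M\}$. Define a pilot estimate $\bar\beta$ as the mean of all adjusted outcomes with $r\le m_i$. These require little extrapolation, and there are $d=\sum_{i=1}^N\min(m_i,T_i)$ of them.

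The *trimmed estimator* replaces the adjusted outcomes of the units in $A(M)$ with $\bar\beta$ before averaging. It is monotone.

The *three-stage estimator* uses one cutoff $M_j$ for each degree $j=0,\dots,k$:

1. Fit the trends and time effects to untreated observations, and form the adjusted outcomes.
2. Average the adjusted outcomes in the window to obtain $\hat\theta^{2S}$.
3. For each early adopter, regress $\tilde Y_{ir}-\bar\beta$ on $1,r,\dots,r^k$ using *all* durations $r=1,\dots,T_i$. With $\hat b_{ij}$ the coefficient on $r^j$ and $z_{ij}=\sum_{r\in W_i}r^j$, report

$$
\hat\theta^{3S}=\hat\theta^{2S}-\frac1n\sum_{j=0}^k\ \sum_{i\in A(M_j)}z_{ij}\hat b_{ij}. \tag{4}
$$

With linear trends and no correction of intercepts, the third stage removes the post-treatment slope from the adjusted outcomes of the earliest adopters. When $P\le T/2$, this places negative weight on their longest-run effects.

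### 3.3 Minimax risk

Let $R_U$, $R_M$ and $R_A$ be the smallest worst-case mean squared errors for $\theta$ among unbiased estimators, monotone estimators and all estimators. The worst case is over all trends, time effects and treatment effects satisfying (3). Estimators in all three classes may be nonlinear, and may depend on $B$ and $\Omega$.

All three risks can be expressed through one function of the design,

$$
S_j(b)=\left(\frac\ell n\right)^2\min_M\left\{b^2|A(M)|^2+\sigma^2\sum_{i\in E\setminus A(M)}\frac{P^{2j}}{m_i^{2j+1}}\right\}. \tag{5}
$$

Each early adopter contributes either the variance from extrapolating its degree-$j$ term or a bias of $b$, and the cutoff decides which. Write $S_j(\infty)$ for the value obtained when $A(M)$ is empty.

Below, $x\lesssim y$ means that $x\le Cy$ for a constant $C$ that depends only on $k$, $a$ and $\kappa$. I write $x\asymp y$ when $x\lesssim y\lesssim x$.

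**Theorem.** *Suppose that (1)–(3) hold in a design as described in Section 2.1, that $\theta$ is as in Section 3.1, and that $B\ge\sigma/\sqrt n$. Then*

$$
R_U\asymp\frac{\sigma^2}{n}+S_k(\infty), \tag{6}
$$

$$
R_M\asymp\frac{\sigma^2}{n}+\frac{\sigma^2}{d}+S_k(B), \tag{7}
$$

$$
R_A\asymp\frac{\sigma^2}{n}+\frac{\sigma^2}{d}+\sum_{j=0}^kS_j\!\left(B(P/T)^j\right). \tag{8}
$$

*These orders are attained by the two-stage, trimmed and three-stage estimators, respectively, with cutoffs that minimize the corresponding instances of (5).*

The upper bounds do not use normality. The cutoffs depend only on the design, the window and $B/\sigma$. Misjudging that ratio by a factor $c\ge1$ inflates the objective in (5) by at most $c^2$.

The theorem also identifies cases in which there is little to gain.

**Corollary 1.** *Under the conditions of the theorem:*

*(a) If $k=0$ and $B\ge\sigma$, then $R_U\asymp R_M\asymp R_A$.*

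*(b) For every $k$, $R_M\lesssim(T/P)^{2k}R_A$. In particular, the trimmed estimator is minimax up to a constant factor for the overall average effect.*

### 3.4 Inference

When $B$, $\sigma$ and $\kappa$ are known, Chebyshev's inequality gives a 95% confidence interval centered at $\hat\theta^{3S}$ with length of order $\sqrt{R_A}$. One might hope to report a shorter interval when pre-treatment trends look parallel and the effects look homogeneous. This can gain at most a constant factor.

**Corollary 2.** *Under the conditions of the theorem, suppose that an interval covers $\theta$ with probability at least 0.95 at every parameter value satisfying (3). Then its expected length is $\gtrsim\sqrt{R_A}$ when all trends, time effects and treatment effects are zero.*

## 4 Examples

### 4.1 An even rollout

Suppose that $g\ge1$ units have $m_i=m$ for each $m=k+1,\dots,\lfloor T/2\rfloor$, that $T\ge4(k+1)$, and that $N_0=N$. This is a stylized version of the design in Gardner's application. In this subsection $B$ and $\sigma$ are fixed, and the constants may depend on them.

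**Corollary 3.** *In this design, under the conditions of the theorem and for $k\ge1$,*

$$
\begin{aligned}
R_U&\asymp\frac1{N\ell}+\frac{P^{2k}}{NT},\\
R_M&\asymp\frac1{N\ell}+\min\left\{\frac{P^{2k}}{NT},\ \left[\frac{(P/T)^{2k}}{NT}\right]^{1/(k+1)}\right\},\\
R_A&\asymp\frac1{N\ell}+\sum_{j=1}^k\min\left\{\frac{P^{2j}}{NT},\ \frac{(P/T)^{2j}}{(NT)^{1/(j+1)}}\right\}.
\end{aligned}
$$

*If $g$ is bounded, $L=1$ and $T\to\infty$, these risks have the parametric order $1/(NP)$ if and only if, respectively,*

$$
P=O\big(T^{1/(2k+1)}\big),\qquad P=O\big(T^{(k+1)/(3k+1)}\big),\qquad P=O\big(T^{2/3}\big).
$$

The last threshold does not depend on $k$. Moving from linear to quadratic or cubic trends shortens the horizon over which unbiased and monotone estimators achieve the parametric rate. It does not change that horizon for the three-stage estimator.

**Table 1.** Orders of minimax mean squared error with linear trends, $g=1$ and $L=1$

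| Estimators | General $P$ | Parametric up to | At $P\asymp T^{2/3}$ | Overall average |
|---|---|---|---|---|
| Unbiased | $1/(TP)+P^2/T^2$ | $P\asymp T^{1/3}$ | $T^{-2/3}$ | $1$ |
| Monotone | $1/(TP)+P/T^2$ | $P\asymp T^{1/2}$ | $T^{-4/3}$ | $T^{-1}$ |
| All | $1/(TP)+P^2/T^3$ | $P\asymp T^{2/3}$ | $T^{-5/3}$ | $T^{-1}$ |

For the overall average with linear trends, the two-stage variance has order $T/N$. It does not vanish when cohort sizes are bounded, however large the panel becomes. The best attainable root mean squared error is then of order $(NT)^{-1/4}$.

When $g\ge T^{2k}$, the three risks in Corollary 3 have the same order. This is why the separations do not appear in asymptotics that hold $T$ fixed.

### 4.2 A short pre-treatment period

The gap is larger when every treated unit has a short history.

**Corollary 4.** *Suppose that (1)–(3) hold with $k\ge1$ and $B=\sigma=1$. Let every treated unit have $m_i=k+1$, and let $L=1$, $P>k+1$, $N=N_0=P^{2k}$ and $2P\le T\le P^{1+1/k}$. Then $R_M\asymp1$ and $R_A\asymp(P/T)^{2k}$.*

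The factor in Corollary 1(b) is therefore of the best possible order. With linear trends and $N=T=P^2$, the three-stage estimator has mean squared error of order $1/N$, while no monotone estimator is uniformly consistent.

This failure does not require short-memory errors. Appendix A shows that, in the same design with independent Gaussian random-walk errors, $R_M$ remains bounded away from zero while $R_A\to0$.

## 5 Conclusion

Under the assumptions of this paper, two-stage differences in differences without unit trends is minimax up to a constant factor, provided that effects can vary by at least the error standard deviation. With unit trends it can be far from minimax. Trimming early adopters recovers, up to a constant, everything that a monotone estimator can recover, and this suffices for the overall average effect. For shorter horizons a polynomial gap can remain. Closing it requires an estimator that sometimes falls when a treated outcome rises.

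These conclusions depend on what the researcher is willing to assume. The third stage relies on (3) at all observed durations, including those outside the window of interest. The monotone lower bound uses trends that can reach order $B(T/P)^k$ by the end of the sample, so it need not apply if trends are known to be smaller. I have not determined the best constants, or the rates for general designs with unit-root errors.

## Appendix A: Proofs

### Preliminaries

For $i\in E$, we have $T_i>T/2>m_i\ge k+1$, and

$$
\ell/2\le|W_i|\le\ell,\qquad \frac{\ell P^j}{2^{j+1}(j+1)}\le z_{ij}\le\ell P^j. \tag{9}
$$

If $L=1$, this follows from $\min(P,T_i)\ge P/2$ and $\sum_{r=1}^hr^j\ge h^{j+1}/(j+1)$. If $P\le T/2$, the whole window is observed, and the mean of $r^j$ over it is at least its mean over $\{1,\dots,P\}$. For a treated unit outside $E$, every duration in $W_i$ is at most $m_i$.

**Lemma 1.** *Let $q\ge k+1$, and let $X$ have rows $(1,r,\dots,r^k)$, where $r$ ranges over $\{1,\dots,q\}$ or over $\{1-q,\dots,0\}$. Then $X'X\asymp\operatorname{diag}(q,q^3,\dots,q^{2k+1})$ in the positive semidefinite order. The weights that define the least-squares coefficient on $r^j$ have sum of squares $\lesssim q^{-2j-1}$ and sum of absolute values $\lesssim q^{-j}$.*

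*Proof.* The matrix with entries $q^{-1}\sum_r(r/q)^{j+j'}$ is positive definite for each $q\ge k+1$. As $q\to\infty$, it converges to the Gram matrix of the monomials on $[0,1]$ or $[-1,0]$, which is also positive definite. Its eigenvalues are therefore bounded above and away from zero, uniformly in $q$. The sum of squared weights is a diagonal element of $(X'X)^{-1}$. The last claim follows from the Cauchy–Schwarz inequality. ∎

The next lemma removes the time effects. Let $e_{it}$ be independent $\mathcal N(0,\sigma^2)$ variables. Let $c_{ij}$ be the coefficients from regressing $e_{it}$ on the powers $(t-m_i)^j$, $j=0,\dots,k$, over $t\le m_i$. Define

$$
Z_{ir}=e_{i,m_i+r}-\sum_{j=0}^kc_{ij}r^j .
$$

These variables are independent across units.

**Lemma 2.** *For any nonrandom weights $w_{ir}$,*

$$
\operatorname{Var}\Big(\sum w_{ir}Z_{ir}\Big)\le\operatorname{Var}\Big(\sum w_{ir}\tilde Y_{ir}\Big)\le\frac\kappa a\operatorname{Var}\Big(\sum w_{ir}Z_{ir}\Big).
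$$

*Proof.* Because $\tilde Y$ is linear in the outcomes, (2) reduces the claim to the case $\Omega=\sigma^2I$, $\kappa=1$. The adjusted outcomes are the coefficients on indicators for the individual treated observations in a full-sample regression that also contains the trends and time effects.

Let $\Pi$ project $\mathbb R^T$ onto the polynomials of degree at most $k$, and let $J$ project $\mathbb R^{N+N_0}$ onto the constants. By the Frisch–Waugh–Lovell theorem, $\operatorname{Cov}(\tilde Y)=\sigma^2H^{-1}$, where $H$ is the submatrix of $(I-J)\otimes(I-\Pi)$ for treated observations. Likewise, $\operatorname{Cov}(Z)=\sigma^2H_0^{-1}$, where $H_0$ is the same submatrix of $I\otimes(I-\Pi)$. The matrix $H_0$ is positive definite because $m_i\ge k+1$.

If $v\in\mathbb R^{N+N_0}$ vanishes on the never-treated units, then $v'Jv\le(1-a)v'v$. Hence $aH_0\preceq H\preceq H_0$. Inverting gives the result. ∎

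By Lemma 1, for any set $V$ of observed durations,

$$
\operatorname{Var}\Big(\sum_{r\in V}Z_{ir}\Big)\asymp\sigma^2\left[|V|+\sum_{j=0}^k\frac{\big(\sum_{r\in V}r^j\big)^2}{m_i^{2j+1}}\right]. \tag{10}
$$

If every element of $V$ is at most $m_i$, this has order $\sigma^2|V|$. In particular, Lemma 2 gives $\operatorname{Var}(\bar\beta)\lesssim\sigma^2/d$. If instead $i\in E$ and $V=W_i$, then (9) and $m_i<P$ show that (10) has order

$$
\sigma^2\big[\,|W_i|+\ell^2P^{2k}/m_i^{2k+1}\big].
$$

### The upper bounds

*Two stages.* The estimator $\hat\theta^{2S}$ is unbiased. Summing (10) over units and applying Lemma 2 gives

$$
\operatorname{Var}(\hat\theta^{2S})\asymp\sigma^2/n+S_k(\infty). \tag{11}
$$

*Trimming.* The mean of $\bar\beta$ is an average of treatment effects, so it lies within $B$ of every $\beta_{ir}$. The absolute bias is therefore at most $B\ell|A(M)|/n$. The pilot enters with a coefficient of at most one. By Lemma 2 and (10), the variance is

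$$
\lesssim\frac{\sigma^2}d+\frac{\sigma^2}n+\frac{\sigma^2\ell^2}{n^2}\sum_{i\in E\setminus A(M)}\frac{P^{2k}}{m_i^{2k+1}}.
$$

Adding the squared bias and minimizing over $M$ gives the upper bound in (7).

*Three stages.* Write $A_j=A(M_j)$. The mean of $\hat b_{ij}$ is the coefficient on $r^j$ in a regression of the numbers $\beta_{ir}-\mathbb E\bar\beta$, each of which is at most $B$ in absolute value. Since $T_i>T/2$, Lemma 1 gives $|\mathbb E\hat b_{ij}|\lesssim BT^{-j}$. By (4) and (9),

$$
|\mathbb E\hat\theta^{3S}-\theta|\lesssim\frac\ell n\sum_{j=0}^kB(P/T)^j|A_j|. \tag{12}
$$

The pilot affects only the intercepts $\hat b_{i0}$. It thus enters (4) with coefficient $\sum_{i\in A_0}|W_i|/n\le1$, and contributes $\lesssim\sigma^2/d$ to the variance. The rest of the estimator is linear in $\tilde Y$. By Lemma 2, I can bound its variance after replacing $\tilde Y$ with $Z$.

Let $c^+_{ij}$ be the coefficients from regressing $e_{i,m_i+r}$ on $1,r,\dots,r^k$ over $r=1,\dots,T_i$. The same regression applied to $Z_{ir}$ has coefficients $c^+_{ij}-c_{ij}$. The contribution of an early adopter is therefore $1/n$ times

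$$
\sum_{r\in W_i}e_{i,m_i+r}-\sum_{j:\,i\notin A_j}z_{ij}c_{ij}-\sum_{j:\,i\in A_j}z_{ij}c^+_{ij}.
$$

By Lemma 1 and (9),

$$
\operatorname{Var}(z_{ij}c_{ij})\lesssim\frac{\sigma^2\ell^2P^{2j}}{m_i^{2j+1}},\qquad
\operatorname{Var}(z_{ij}c^+_{ij})\lesssim\frac{\sigma^2\ell^2P^{2j}}{T^{2j+1}}\le2\sigma^2|W_i|.
$$

Every other unit contributes $1/n$ times a variable with variance $\lesssim\sigma^2|W_i|$. Independence across units now gives

$$
\operatorname{Var}(\hat\theta^{3S})\lesssim\frac{\sigma^2}d+\frac{\sigma^2}n+\frac{\sigma^2\ell^2}{n^2}\sum_{j=0}^k\ \sum_{i\in E\setminus A_j}\frac{P^{2j}}{m_i^{2j+1}}.
$$

Add the square of (12), separate its $k+1$ terms by the Cauchy–Schwarz inequality, and minimize over each $M_j$. This gives the upper bound in (8).

### The lower bounds

Call the parameter value at which all trends, time effects and treatment effects vanish the *null*.

**Lemma 3.** *Consider a parameter value that satisfies (3), with $\theta=\Delta>0$ and mean outcome vector $\mu$.*

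*(i) If $\|\mu\|\le\sigma$, then $R_A\ge\Delta^2/16$, and every uniformly valid 95% interval has expected length at least $\Delta/2$ at the null.*

*(ii) Suppose that some vector $\mu'$ with $\|\mu'\|\le\sigma$ equals $\mu$ on untreated observations and is at least $\mu$ on treated observations. Then $R_M\ge\Delta^2/16$.*

The vector $\mu'$ in (ii) need not come from a parameter value that satisfies (3).

*Proof.* In case (i), set $\mu'=\mu$. Since $\|\Omega^{-1/2}\mu'\|\le1$, the total variation distance between $\mathcal N(0,\Omega)$ and $\mathcal N(\mu',\Omega)$ is at most $2\Phi(1/2)-1<0.4$. Hence

$$
\Pr\nolimits_\mu(\hat\theta\ge\Delta/2)\le\Pr\nolimits_{\mu'}(\hat\theta\ge\Delta/2)\le\Pr\nolimits_0(\hat\theta\ge\Delta/2)+0.4 .
$$

The first inequality is trivial in case (i). In case (ii) it holds because a monotone estimator satisfies $\hat\theta(\mu+\varepsilon)\le\hat\theta(\mu'+\varepsilon)$.

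At one of the two parameter values, the error is therefore at least $\Delta/2$ with probability at least $0.3$. This gives both risk bounds. In case (i), a valid interval contains both $0$ and $\Delta$ with null probability at least $0.95+(0.95-0.4)-1=0.5$, which gives the bound on its length. ∎

**Lemma 4.** *Let $b>0$ and $s_i^2=\sigma^2P^{2j}/m_i^{2j+1}$ for $i\in E$. There are $x_i\in[0,b]$ such that*

$$
\sum_{i\in E}\frac{x_i^2}{s_i^2}\le1,\qquad \Big(\frac\ell n\sum_{i\in E}x_i\Big)^2\ge S_j(b).
$$

*Proof.* If $\sum b^2/s_i^2\le1$, take $x_i=b$ and compare with $A(M)=E$ in (5).

Otherwise, let $x_i=\min(b,us_i^2)$, where $u>0$ is chosen so that $\sum x_i^2/s_i^2=1$. Because $s_i$ decreases in $m_i$, the set $A=\{i:x_i=b\}$ has the form $A(M)$. Put $x=\sum x_i$. Since $x_i/s_i^2\le u$, we have $1\le ux$. Thus

$$
x^2=xb|A|+ux\sum_{i\in E\setminus A}s_i^2\ \ge\ b^2|A|^2+\sum_{i\in E\setminus A}s_i^2 .
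$$

Multiplying by $(\ell/n)^2$ and comparing with (5) proves the claim. ∎

It suffices to bound each term of (7) and (8) separately. If $E$ is empty, all the $S_j$ vanish. In the following constructions, any parameter not mentioned is zero.

*The term $\sigma^2/n$.* Set $\beta_{ir}=\sigma/\sqrt n$ for $r\in W_i$. This satisfies (3) because $B\ge\sigma/\sqrt n$. It gives $\|\mu\|=\sigma$ and $\theta=\sigma/\sqrt n$, so Lemma 3(i) applies.

*The term $\sigma^2/d$.* Set every treatment effect to $\sigma/\sqrt d$, and set $\lambda_i=-\sigma/\sqrt d$ for treated units with $m_i<T_i$. Each treated unit then has $\min(m_i,T_i)$ nonzero mean outcomes. Hence $\|\mu\|=\sigma$ and $\theta=\sigma/\sqrt d$, and Lemma 3(i) applies again. Both of these bounds also hold for $R_M$, since $R_M\ge R_A$.

*All estimators.* Fix $j\le k$, and take the $x_i$ from Lemma 4 with $b=B(P/T)^j$. For $i\in E$, set

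$$
\lambda_i(t)=-x_i\Big(\frac{t-m_i}P\Big)^j,\qquad\beta_{ir}=x_i\Big(\frac rP\Big)^j .
$$

All effects lie in $[0,b(T/P)^j]=[0,B]$. The trend cancels the effect at every treated observation, so

$$
\|\mu\|^2=\sum_{i\in E}\sum_{t\le m_i}\lambda_i(t)^2\le\sum_{i\in E}\frac{x_i^2m_i^{2j+1}}{P^{2j}}\le\sigma^2. \tag{13}
$$

By (9), $\theta=n^{-1}\sum x_iz_{ij}/P^j\gtrsim(\ell/n)\sum x_i$. Lemmas 3(i) and 4 give $R_A\gtrsim S_j(B(P/T)^j)$, which completes (8).

*Monotone estimators.* Take the $x_i$ from Lemma 4 with $j=k$ and $b=B$. For $i\in E$, set

$$
\lambda_i(t)=-x_i\Big(\frac{t-m_i}P\Big)^k,\qquad\beta_{ir}=x_i\min\Big(\frac rP,1\Big)^k .
$$

The effects lie in $[0,B]$, and every treated mean outcome is nonpositive. Let $\mu'$ be $\mu$ with its treated entries raised to zero. The calculation in (13) gives $\|\mu'\|\le\sigma$. Since the window contains only durations $r\le P$, we again have $\theta\gtrsim(\ell/n)\sum x_i$. Lemmas 3(ii) and 4 give $R_M\gtrsim S_k(B)$, which completes (7).

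*Unbiased estimators.* Since $B>0$, the null is an interior point of the parameter set of a Gaussian linear model. By the Cramér–Rao inequality, the variance of any unbiased estimator at the null is at least that of generalized least squares.

Write the generalized least-squares estimator as $v'Y$. Its variance is $v'\Omega v\ge\sigma^2v'v$. By the Gauss–Markov theorem, this is at least the variance that $\hat\theta^{2S}$ would have if $\Omega=\sigma^2I$. Applying (11) in that case completes (6), and the proof of the theorem. ∎

### The corollaries

*Corollary 1.* If $B\ge\sigma$, then $B^2|A|^2\ge\sum_{i\in A}\sigma^2/m_i$ for every $A\subseteq E$, so $S_0(B)=S_0(\infty)$. For $k=0$, (6) and (8) then give $R_U\lesssim R_A$. Also $R_A\le R_M\lesssim R_U$, because $\hat\theta^{2S}$ is monotone. This proves (a). Part (b) follows from (7), (8) and the inequality $S_k(B)\le(T/P)^{2k}S_k(B(P/T)^k)$.

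*Corollary 2.* Each of the $k+3$ terms in (8) was bounded by applying Lemma 3(i). The interval bound in that lemma, applied to the largest term, gives the result.

*Corollary 3.* In this design $N\asymp gT$, $n\asymp N\ell$ and $d\asymp NT$. The terms $\sigma^2/n+\sigma^2/d$ therefore have order $1/(N\ell)$.

Fix $j\ge1$. Let $h^*$ be the number of early cohorts, and let $h$ be the number below the cutoff. Then

$$
S_j(b)\asymp\frac1{T^2}\min_{0\le h\le h^*}\left\{b^2h^2+\frac{P^{2j}}g\sum_{m=k+1+h}^{k+h^*}m^{-2j-1}\right\}.
$$

Since $k+1+h^*\ge P/2$, extending the sum to infinity adds $\lesssim1/(gT^2)\lesssim1/(N\ell)$. Allowing $h>h^*$ cannot take the objective below $b^2(h^*)^2$, its original value at $h^*$. Up to constant factors and an additive term $\lesssim1/(N\ell)$, we may thus replace $S_j(b)$ by

$$
\frac1{T^2}\min_{h=0,1,\dots}\left\{b^2h^2+\frac{Q}{(h+1)^{2j}}\right\}\asymp\frac1{T^2}\min\left\{Q,\ Q^{1/(j+1)}b^{2j/(j+1)}\right\},
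$$

where $Q=P^{2j}/g$. Here $h=0$ is optimal if $Q\le b^2$. Otherwise the two terms balance at $h\asymp(Q/b^2)^{1/(2j+2)}$. Substituting $b=\infty$, $b=B$ and $b=B(P/T)^j$ gives the displayed terms of the corollary.

It remains to absorb $S_0(B)\lesssim(\log T)/(NT)$. Because $N\gtrsim T$ and $\ell\le P$, the sum of $1/(N\ell)$ and the $j=1$ term of $R_A$ is

$$
\gtrsim\frac1{NT}\Big(\frac TP+\frac{P^2}T\Big)\ge\frac{T^{1/3}}{NT},
$$

which dominates $S_0(B)$.

For the thresholds, take $N\asymp T$ and $\ell=P$, so the parametric order is $1/(TP)$. The second terms of $R_U$ and $R_M$ have orders $P^{2k}/T^2$ and $P^{2k/(k+1)}/T^2$. These give the first two thresholds. The $j$th term of $R_A$ is $O(1/(TP))$ if and only if

$$
P/T=O\big(T^{-2j/[(j+1)(2j+1)]}\big).
$$

Since $(j+1)(2j+1)-6j=(2j-1)(j-1)\ge0$, the binding condition is the one for $j=1$. It reads $P=O(T^{2/3})$.

*Corollary 4.* All treated units are early and share one adoption date. Thus $n=NP$, $d=(k+1)N$ and $S_j(b)\asymp\min(b^2,P^{2j-2k})$. This gives $S_k(1)\asymp1$ and $S_k((P/T)^k)\asymp(P/T)^{2k}$. Every other term of (7) and (8) is $\lesssim P^{-2}\le(P/T)^{2k}$. The claim about consistency follows because Lemma 3 bounds the probability of an error of size $\Delta/2$, and here $\Delta\gtrsim1$.

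### Random-walk errors

Let $k=1$, $m_i=2$, $L=1$, $B=1$ and $N=N_0=T=P^2$, with $P\ge3$. Suppose that each unit's errors are partial sums of independent standard normal variables, independently across units.

Use the monotone construction above with $x_i=1/2$, so that $\theta\ge1/4$. The vector $\mu'$ equals $1/(2P)$ at the first observation of each treated unit and is zero elsewhere. Taking first differences gives $\|\Omega^{-1/2}\mu'\|^2=N/(2P^2)=1/2$. The proof of Lemma 3(ii) uses (2) only to bound this quantity by one, so $R_M\ge1/256$.

For the upper bound, let $X_r$ be the difference between the mean outcomes of the treated and never-treated units at time $2+r$. Consider the estimator

$$
\frac1P\sum_{r=1}^P(X_r-X_0)-\frac{P+1}2\cdot\frac{X_{T-2}-X_1}{T-3}.
$$

Time effects and linear trends cancel. The absolute bias is at most $(P+1)/[2(T-3)]$, and the variance is $O\big((P+P^2/T)/N\big)$. Hence $R_A=O(1/P)$. ∎
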